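# Sequential convergence of AdaGrad gradients for smooth convex objectives without minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the asymptotics of AdaGrad on convex functions with Lipschitz gradient which need not be bounded below. Coordinatewise AdaGrad drives the $\ell_1$ norm of the gradient to its infimum, whereas the scalar step size variant does so for the Euclidean norm. An entropic quasi-Fejér inequality for the rescaled metric shows that the gradients converge under an integral condition, which covers all semialgebraic objectives and which we prove to be sharp.

## 1. Introduction

Let $F\colon\mathbb R^n\to\mathbb R$ be convex with Lipschitz gradient. Traoré and Pauwels [17] proved that if $F$ attains its minimum, then AdaGrad converges to a minimizer. We ask what the algorithm computes when this assumption is removed.

**Objectives without minimizers.** Objectives which are unbounded below arise as duals of infeasible problems. The iterates of a gradient method then escape to infinity, but their gradients may still converge. For gradient descent with a small constant step size, they converge to the point of least Euclidean norm in the closure of $\nabla F(\mathbb R^n)$. This goes back to work on nonexpansive maps [11, 3]. Hirai and Sakabe [9] developed the theory on Hadamard manifolds, and Sakabe [14] obtained rates and treated Nesterov's method. In these works the metric is fixed in advance, and it determines the limit.

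**Adaptive gradient methods.** AdaGrad [8] builds its metric from past gradients. When the objective is smooth and bounded below, the squared gradients are summable and the metric stabilizes [19, 17, 1]. This underlies the convergence theorem of [17] and its extension to generalized smoothness by Besançon and Le [4]. On separable classification problems the infimum is finite but not attained, and the direction of escape is expressed through the limiting metric [12]. When $F$ is unbounded below, the metric blows up, possibly at different speeds in different coordinates, and these arguments do not apply. A related appearance of $\ell_\infty$ geometry is due to Xie and Li [20], who characterize the limit of AdamW assuming that it converges.

**Fejér monotonicity and reweighting.** The proof in [17] uses variable metric quasi-Fejér monotonicity [7] of the iterates with respect to the minimizers. Here the Fejér property is carried by the metric itself, after rescaling, and is measured by a relative entropy. We also use the variational formula $|a|=\inf_{w>0}\frac12(w+a^2/w)$, see [2, Section 1.4.2]. Both tools are familiar from reweighted least squares and Physarum-type dynamics for basis pursuit, see Straszak and Vishnoi [16] and especially Bonifaci [6]. Those methods solve a weighted least squares problem exactly at each step. AdaGrad takes a single gradient step, which need not even be stable.

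**Main result.** For every initialization, coordinatewise AdaGrad satisfies
$$\|\nabla F(x_k)\|_1\to m:=\inf_x\|\nabla F(x)\|_1,\qquad \frac{F(x_k)}{2\sqrt k}\to -m .$$
Points of least $\ell_1$ norm need not be unique, so convergence of the gradients is a separate question. We settle it by a sharp integral test, and we relate the iterates to the directions of steepest descent for the $\ell_\infty$ norm. To our knowledge, AdaGrad has not previously been analysed on convex objectives which are unbounded below.

## 2. Technical preliminary

### 2.1. Notations

To treat both variants of AdaGrad together, we fix a partition of the $n$ coordinates into $r$ blocks. For $y\in\mathbb R^n$, $y_i$ is the $i$-th block, $|y_i|$ is its Euclidean norm, and $\operatorname{sgn}y_i=y_i/|y_i|$ if $y_i\ne0$. The support of $y$ is $\{i: y_i\neq 0\}$. We set
$$\|y\|_1=\sum_{i=1}^r|y_i|,\qquad \|y\|_\infty=\max_{1\le i\le r}|y_i| .$$
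For $r=n$ these are the usual norms. For $r=1$ both equal the Euclidean norm $\|y\|$. For $p\in\mathbb R^n$ and $w\in(0,\infty)^r$, with $0\log0=0$, let
$$\mathrm{KL}(p,w)=\sum_i\Big(w_i-|p_i|+|p_i|\log\frac{|p_i|}{w_i}\Big).$$
Each term is nonnegative and, for fixed $p$, tends to $0$ if and only if $w_i\to|p_i|$. From $\log t\le t-1$ we get $\mathrm{KL}(p,w)\le\sum_i(w_i-|p_i|)^2/w_i$.

### 2.2. Problem setting and assumptions

Our only standing assumption is that $F$ is convex and $\nabla F$ is $L$-Lipschitz for the Euclidean norm, with $L>0$. Set
$$K=\overline{\nabla F(\mathbb R^n)},\qquad m=\min_{q\in K}\|q\|_1,\qquad P=\{p\in K:\|p\|_1=m\}.$$
The set $K$ is the closure of the domain of the convex conjugate $F^*$ [13, Theorems 23.4 and 23.5], so it is convex. Thus $P$ is nonempty, convex and compact. If $p,q\in P$, then $\|p+q\|_1=\|p\|_1+\|q\|_1$, and therefore
$$\operatorname{sgn}p_i=\operatorname{sgn}q_i\quad\text{whenever }p_i\ne0\text{ and }q_i\ne0. \tag{1}$$
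The set of steepest directions is
$$D=\{d:\ \|d\|_\infty\le1,\ \langle q,d\rangle\le-m\text{ for all }q\in K\}.$$
Along such a direction, $F$ decreases at rate at least $m$ from every point. No direction in the unit ball guarantees a larger rate, since $\langle p,d\rangle\ge-m$ for $p\in P$.

The following inequality is classical [10, Theorem 2.1.5].

**Lemma 1.** *For all $x,y\in\mathbb R^n$,*
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac1{2L}\|\nabla F(y)-\nabla F(x)\|^2 .$$

A point of $P$ need not be the slope of an affine minorant of $F$. The next definition measures the defect.

**Definition 2.1.** A *gauge* is a concave nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(R)/R\to0$ as $R\to\infty$. We say that $F$ *admits* $\omega$ if
$$F(x)\ge\langle p,x\rangle-\omega(\|x\|_\infty)\qquad\text{for all }x\in\mathbb R^n,\ p\in P .$$

**Remark 2.2.** Every $F$ admits a gauge. Indeed, given $\eta>0$, cover $P$ by finitely many $\|\cdot\|_1$-balls of radius $\eta$ centered in $\nabla F(\mathbb R^n)$. The corresponding tangent planes give $C_\eta\ge0$ such that $F(x)\ge\langle p,x\rangle-\eta\|x\|_\infty-C_\eta$ for all $x$ and all $p\in P$. One can take $\omega(R)=\inf_{\eta>0}(\eta R+C_\eta)$.

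If $F$ is semialgebraic, so is the nondecreasing function $R\mapsto\max\{\langle p,x\rangle-F(x):p\in P,\ \|x\|_\infty\le R\}$. A semialgebraic function of one variable is eventually zero or asymptotic to a multiple of a power [18]. Hence $F$ admits a gauge $C(1+R^a)$ with $0<a<1$.

A function $F(x)=\log\sum_j\exp(\langle a_j,x\rangle+c_j)$ admits a constant gauge, because $K$ lies in the convex hull of the $a_j$.

### 2.3. Adaptive gradient algorithm

**Algorithm 2.3.** Choose $x_0\in\mathbb R^n$ and $\delta>0$, and set $b_{0,i}=\sqrt\delta$. For $k\ge0$ and $1\le i\le r$, with $g_k=\nabla F(x_k)$, let
$$b_{k+1,i}^2=b_{k,i}^2+|g_{k,i}|^2,\qquad x_{k+1,i}=x_{k,i}-\frac{g_{k,i}}{b_{k+1,i}} .$$

The cases $r=1$ and $r=n$ are AdaGrad-Norm and coordinatewise AdaGrad, the two algorithms of [17]. A learning rate $\eta$ reduces to this form on replacing $F$ by $F(\eta\,\cdot)/\eta$.

The rescaled metric is $w_{k,i}=b_{k,i}/\sqrt k$. For $k\ge1$ we have
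$$(k+1)w_{k+1,i}^2=kw_{k,i}^2+|g_{k,i}|^2,\qquad x_{k+1,i}-x_{k,i}=-\frac{g_{k,i}}{\sqrt{k+1}\,w_{k+1,i}}. \tag{2}$$
For $k\ge0$ we also have
$$|x_{k+1,i}-x_{k,i}|^2=1-\frac{b_{k,i}^2}{b_{k+1,i}^2}\le2\log\frac{b_{k+1,i}}{b_{k,i}} . \tag{3}$$

## 3. Results

From now on $(x_k)$ is generated by Algorithm 2.3, with arbitrary $x_0$ and $\delta>0$.

**Theorem 3.1.** *Let $F$ be convex with Lipschitz gradient. Then:*

*(i) $\|\nabla F(x_k)\|_1\to m$. In particular, the gradients are bounded and all their cluster points lie in $P$.*

*(ii) $w_{k+1,i}-|g_{k,i}|\to0$ for every $i$.*

*(iii) $F(x_k)/(2\sqrt k)\to-m$.*

The gradients therefore converge when $P$ is a singleton, which is always the case for AdaGrad-Norm. In general, we have the following test.

**Theorem 3.2.** *Let $\omega$ be a gauge.*

*(i) Suppose that $\int_1^\infty\omega(R)R^{-2}\,dR<\infty$ and that $F$ admits $\omega$. Then $\nabla F(x_k)$ converges to a point of $P$ whose support contains the support of every point of $P$.*

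*(ii) Suppose that $\int_1^\infty\omega(R)R^{-2}\,dR=\infty$. Then there is a convex $F\colon\mathbb R^2\to\mathbb R$ with Lipschitz gradient, admitting $\omega$, for which the gradients of coordinatewise AdaGrad have no limit, whatever $x_0$ and $\delta>0$ are.*

By Remark 2.2, part (i) covers all semialgebraic and log-sum-exp objectives. The iterates behave as follows.

**Corollary 3.3.** *(i) The sequence $d_k=\frac1{\log k}\sum_{t=1}^k\frac{x_t-x_{t-1}}{\sqrt t}$, $k\ge2$, is bounded and its cluster points lie in $D$.*

*(ii) If $\nabla F(x_k)\to p$, then $x_{k,i}/(2\sqrt k)\to-\operatorname{sgn}p_i$ on the support of $p$. If moreover*
$$Y=\{d:\ d_i=-\operatorname{sgn}p_i\text{ on the support of }p,\ \ \langle q,d\rangle\le-m\text{ for all }q\in K\}$$
*is a singleton $\{d\}$, then $D=\{d\}$ and $x_k/(2\sqrt k)\to d$.*

**Example 3.4.** Let $n$ be odd, let $c\in\mathbb R^n$ have distinct entries, and let $F(x)=\frac12\langle\mathbf 1,x\rangle^2-\langle c,x\rangle$. Then $K=\{t\mathbf 1-c:t\in\mathbb R\}$. Hence $\langle\mathbf 1,x_k\rangle$ converges to the *mean* of the entries of $c$ for AdaGrad-Norm, and to their *median* for coordinatewise AdaGrad. In the second case $Y$ is a singleton, and $x_{k,i}/(2\sqrt k)$ tends to $1$, $0$ or $-1$ according as $c_i$ is above, at or below the median.

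More generally, let $f$ be proper, closed and strongly convex. The dual objective for minimizing $f(z)$ subject to $Az=c$ is $F(x)=f^*(A^\top x)-\langle c,x\rangle$. Here $K$ is the closure of $A\operatorname{dom}f-c$, and $g_k=Az_k-c$ with $z_k=\nabla f^*(A^\top x_k)$. Thus, even for inconsistent constraints,
$$\|Az_k-c\|_1\to\inf_{z\in\operatorname{dom}f}\|Az-c\|_1 .$$

Theorem 3.2(ii) is proved in Section 4.1 and the other statements in this section.

### 3.1. An entropic quasi-Fejér inequality

We use the quantities
$$S_k=\sum_ib_{k,i},\qquad W_k=\frac{S_k}{\sqrt k},\qquad M_k=\sum_i\frac{|g_{k,i}|^2}{b_{k,i}},\qquad N_k=\sum_i\frac{|g_{k,i}|^2}{b_{k+1,i}},$$
and
$$\Psi_k=\frac12\sum_i\Big(w_{k+1,i}+\frac{|g_{k,i}|^2}{w_{k+1,i}}\Big)=\frac{W_{k+1}+\sqrt{k+1}\,N_k}2=\|g_k\|_1+\frac12\sum_i\frac{(w_{k+1,i}-|g_{k,i}|)^2}{w_{k+1,i}} . \tag{4}$$
The average $\bar g=\frac1k\sum_{t<k}g_t$ lies in $K$, and $w_{k,i}\ge|\bar g_i|$ by Jensen's inequality. Hence
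$$\Psi_k\ge\|g_k\|_1\ge m,\qquad W_k\ge m. \tag{5}$$
Since $b_{k+1,i}-b_{k,i}=|g_{k,i}|^2/(b_{k,i}+b_{k+1,i})$, we also have
$$N_k\le2(S_{k+1}-S_k)\le\tfrac12(M_k+N_k). \tag{6}$$
Finally, the effect of step sizes larger than $1/L$ is recorded by
$$e_k=\frac12\sum_i\max\Big\{\frac1{b_{k+1,i}}-\frac1L,\,0\Big\}|g_{k+1,i}-g_{k,i}|^2,\qquad\bar e_k=\sum_{t\ge k}e_t .$$

**Lemma 2.** *The sequence $(e_k)$ is summable and, for all $k\ge0$,*
$$F(x_{k+1})+\tfrac12M_{k+1}+\tfrac12N_k\le F(x_k)+e_k, \tag{7}$$
$$F(x_{k+1})+\tfrac12M_{k+1}+2S_{k+1}\le F(x_k)+\tfrac12M_k+2S_k+e_k. \tag{8}$$
*Moreover, $F(x_k)+2S_k$ has a finite limit.*

*Proof.* Fix $i$. If $b_{k,i}\ge L$ for some $k$, block $i$ contributes to only finitely many $e_k$. Otherwise $\sum_k|g_{k,i}|^2\le L^2$, and its contribution to $e_k$ is at most $(|g_{k+1,i}|^2+|g_{k,i}|^2)/\sqrt\delta$. This proves summability.

Lemma 1 with $x=x_{k+1}$ and $y=x_k$ gives
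$$\begin{aligned}F(x_k)-F(x_{k+1})&\ge\sum_i\frac{\langle g_{k+1,i},g_{k,i}\rangle}{b_{k+1,i}}+\frac{\|g_{k+1}-g_k\|^2}{2L}\\&=\frac{M_{k+1}+N_k}2-\frac12\sum_i\Big(\frac1{b_{k+1,i}}-\frac1L\Big)|g_{k+1,i}-g_{k,i}|^2 .\end{aligned}$$
This implies (7), and (8) follows from (6).

By convexity and (6), $F(x_{k+1})\ge F(x_k)-N_k\ge F(x_k)-2(S_{k+1}-S_k)$. Thus $F(x_k)+2S_k$ is nondecreasing, and it is bounded above by (8). ∎

To an affine function $\ell$ with gradient $p$ we associate, for $k\ge1$,
$$H_k=F(x_k)-\ell(x_k)+\tfrac12M_k,\qquad E_k=\frac{H_k}{\sqrt k}+\mathrm{KL}(p,w_k)+\frac{\|p\|_1}{2k}.$$
Both are nonnegative if $\ell\le F$. Set $\gamma_k=k^{-1/2}-(k+1)^{-1/2}$.

**Lemma 3.** *For every affine $\ell$ and all $k\ge1$,*
$$E_{k+1}\le E_k-\frac{\Psi_k-\|p\|_1}{k+1}-\gamma_kH_k+\frac{e_k}{\sqrt{k+1}} . \tag{9}$$

*Proof.* We have $\ell(x_k)-\ell(x_{k+1})\le\sum_i|p_i||g_{k,i}|/b_{k+1,i}$. Together with (8), this gives
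$$\frac{H_{k+1}}{\sqrt{k+1}}\le\frac{H_k}{\sqrt k}-\gamma_kH_k+\frac{e_k}{\sqrt{k+1}}+\sum_i\Big(\frac{|p_i||g_{k,i}|}{\sqrt{k+1}\,b_{k+1,i}}-\frac{2(b_{k+1,i}-b_{k,i})}{\sqrt{k+1}}\Big). \tag{10}$$
Fix $i$ and write $a=|g_{k,i}|$, $b=b_{k,i}$, $b'=b_{k+1,i}$, $w=w_{k,i}$, $w'=w_{k+1,i}$. By (3) and $\log(1+1/k)\le1/k$,
$$\frac a{\sqrt{k+1}\,b'}\le\frac{a^2}{2b'^2}+\frac1{2(k+1)}\le\log\frac{w'}w+\frac1{2k}+\frac1{2(k+1)} . \tag{11}$$
Next, $2ww'\le w^2+w'^2$ and (2) yield $(k+1)w'-kw\ge\frac12(w'+a^2/w')$. Since $\sqrt{k/(k+1)}\le1-\frac1{2(k+1)}$, we obtain
$$\frac{2(b'-b)}{\sqrt{k+1}}\ge w'-w+\frac{(k+1)w'-kw}{k+1}\ge w'-w+\frac{w'+a^2/w'}{2(k+1)} . \tag{12}$$
By (11) and (12), the sum in (10) is at most
$$\mathrm{KL}(p,w_k)-\mathrm{KL}(p,w_{k+1})-\frac{\Psi_k-\|p\|_1}{k+1}+\frac{\|p\|_1}{2k}-\frac{\|p\|_1}{2(k+1)},$$
which proves (9). ∎

### 3.2. Convergence of the gradient norm

There may be no affine minorant of $F$ with slope in $P$. We therefore restart (9) with tangent planes taken along the sequence.

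**Lemma 4.** *We have $\frac1k\sum_{t=k}^{2k}(\Psi_t-m)\to0$ and $W_k\to m$.*

*Proof.* First let $\ell$ be the tangent plane of $F$ at an arbitrary point $y$. By (9), the partial sums of $(\Psi_k-\|\nabla F(y)\|_1)/(k+1)$ are bounded above, so $\liminf\Psi_k\le\|\nabla F(y)\|_1$. Taking the infimum over $y$ and using (5), we get $\liminf\Psi_k=m$.

Now let $\tau\ge7$ and let $\ell$ be the tangent plane at $x_\tau$, so that $p=g_\tau$ and $\ell(x_{\tau+1})=F(x_\tau)-N_\tau$. By (7) and (4),
$$H_{\tau+1}\le\frac{N_\tau}2+e_\tau\le\frac{\Psi_\tau}{\sqrt{\tau+1}}+e_\tau,\qquad\mathrm{KL}(g_\tau,w_{\tau+1})\le2(\Psi_\tau-\|g_\tau\|_1).$$
Summing (9) from $\tau+1$ to $T$ therefore gives
$$\sum_{t=\tau+1}^T\frac{\Psi_t-\|g_\tau\|_1}{t+1}\le2(\Psi_\tau-\|g_\tau\|_1)+\frac{2\Psi_\tau}\tau+\frac{\bar e_0}{\sqrt\tau}.$$
If $T\ge10\tau$, then $\sum_{t=\tau+1}^T\frac1{t+1}\ge\log\frac{T+2}{\tau+2}\ge\log8>2$. As $\Psi_\tau\ge\|g_\tau\|_1$, it follows that
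$$\sum_{t=\tau+1}^T\frac{\Psi_t-\Psi_\tau}{t+1}\le\frac{2\Psi_\tau}\tau+\frac{\bar e_0}{\sqrt\tau}\qquad(T\ge10\tau). \tag{13}$$

Fix $\mu>m$, and call $\tau$ *good* if $\Psi_\tau\le\mu-\tau^{-1/4}$. There are infinitely many good indices, and for these the right side of (13) is $O(\tau^{-1/2})$.

Suppose that $\tau$ is good and $(\tau,10\tau]$ contains no good index. Then $\Psi_t-\Psi_\tau>\tau^{-1/4}-t^{-1/4}>0$ on this interval. Keeping only the terms with $t\ge2\tau$, the left side of (13) with $T=10\tau$ is at least $\frac8{11}(1-2^{-1/4})\tau^{-1/4}$. This is impossible for large $\tau$.

Consequently, for every large $k$, the last good index $\tau<k$ satisfies $k\le10\tau$. By (5) and (13) with $T=20\tau$,
$$0\le\sum_{t=k}^{2k}\frac{\Psi_t-m}{t+1}\le\sum_{t=\tau+1}^{20\tau}\frac{\Psi_t-m}{t+1}\le(\mu-m)\log20+o(1).$$
Letting $\mu\downarrow m$ proves the first claim.

For the second, fix $\eta\in(0,1)$. The first claim provides indices $t=t(k)\in[k,(1+\eta)k]$ with $\Psi_t\to m$. Along these indices, (4) and (5) show that $W_{t+1}$ is bounded, $\|g_t\|_1\to m$ and $w_{t+1,i}-|g_{t,i}|\to0$. Thus $W_{t+1}\to m$. Since $S_k\le S_{t+1}$, we get $\limsup W_k\le\sqrt{1+\eta}\,m$. Let $\eta\downarrow0$ and use (5). ∎

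The next lemma allows us to pass from averages to individual gradients.

**Lemma 5.** *For $0\le\tau\le k$,*
$$\frac1L\|g_k-g_\tau\|^2+\sum_{t=\tau+1}^kN_t\le(k-\tau)N_\tau+2\bar e_\tau .$$

*Proof.* Let $\ell$ be the tangent plane at $x_\tau$ and set $G_t=F(x_t)-\ell(x_t)$. For $t\ge\tau$, since $b_{t+1,i}\ge b_{\tau+1,i}$,
$$\ell(x_t)-\ell(x_{t+1})=\sum_i\frac{\langle g_{\tau,i},g_{t,i}\rangle}{b_{t+1,i}}\le\frac{N_\tau+N_t}2 .$$
With (7) and $N_{t+1}\le M_{t+1}$, this gives $2G_{t+1}+N_{t+1}\le2G_t+N_\tau+2e_t$. Sum over $\tau\le t<k$. The result follows because $G_\tau=0$ and, by Lemma 1, $2G_k\ge\|g_k-g_\tau\|^2/L$. ∎

*Proof of Theorem 3.1.* Part (iii) follows from Lemmas 2 and 4. Part (i) follows from (ii) and $W_k\to m$. To prove (ii), we compare suffix averages, as Shamir and Zhang [15] do for stochastic gradient descent.

Fix $\eta\in(0,1/2)$. For large $k$, set
$$h_0=\lceil\eta\sqrt k\rceil,\qquad h_1=\lfloor\eta k\rfloor,\qquad A_h=\frac1h\sum_{t=k-h+1}^kN_t .$$
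By (4) and (5), $N_t\le(2\Psi_t-m)/\sqrt{t+1}$. Lemma 4, applied at $\lceil k/2\rceil$, then gives
$$\limsup_k\sqrt k\,A_{h_1}\le\frac m{\sqrt{1-\eta}}\le(1+\eta)m .$$
For $1\le h<h_1$, Lemma 5 with $\tau=k-h$ gives $N_{k-h}\ge A_h-2\bar e_{\lfloor k/2\rfloor}/h$. Therefore
$$A_{h+1}=\frac{hA_h+N_{k-h}}{h+1}\ge A_h-\frac{2\bar e_{\lfloor k/2\rfloor}}{h(h+1)} .$$
Summing over $h$, we find $A_{h_0}\le A_{h_1}+2\bar e_{\lfloor k/2\rfloor}/h_0$. Since $\bar e_k\to0$, we can choose $\tau=\tau(k)$ such that
$$0\le k-\tau\le\eta\sqrt k,\qquad\limsup_k\sqrt k\,N_\tau\le(1+\eta)m .$$
Lemma 5 now yields $\limsup\|g_k-g_\tau\|^2\le2L\eta m$. Furthermore, by (5) and $b_{k+1,i}\ge b_{\tau+1,i}$,
$$\sum_i\frac{(|g_{\tau,i}|-w_{k+1,i})^2}{w_{k+1,i}}\le\sqrt{k+1}\,N_\tau-2m+W_{k+1}\le\eta m+o(1).$$
As $w_{k+1,i}\le m+o(1)$, these two bounds give
$$\limsup_k\big||g_{k,i}|-w_{k+1,i}\big|\le\sqrt{2L\eta m}+m\sqrt\eta .$$
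Letting $\eta\downarrow0$ proves (ii). ∎

When all step sizes are at most $1/L$, the same inequalities give a rate.

**Proposition 3.5.** *Suppose that $\delta\ge L^2$ and $F^*(p)<\infty$, and let $\ell=\langle p,\cdot\rangle-F^*(p)$. Then $(\Psi_k)$ is nonincreasing and, for $k\ge1$,*
$$\|\nabla F(x_k)\|_1\le\|p\|_1+\frac{E_1}{\log(1+k/2)} .$$

*Proof.* Here $e_k=0$, so (7) and $F(x_{k+1})\ge F(x_k)-N_k$ give $M_{k+1}\le N_k$. By (2), $w_{k+2,i}$ lies between $w_{k+1,i}$ and $a=|g_{k+1,i}|$, and $w+a^2/w$ decreases as $w$ moves toward $a$. Hence
$$\Psi_{k+1}\le\tfrac12\big(W_{k+1}+\sqrt{k+1}\,M_{k+1}\big)\le\Psi_k.$$
Since $\ell\le F$, summing (9) gives $(\Psi_k-\|p\|_1)\sum_{t=1}^k\frac1{t+1}\le E_1$. We conclude with (5). ∎

### 3.3. Convergence of the gradients and rescaled iterates

Since $(W_k)$ is bounded, (3) gives, for every $i$,
$$\sum_{t<k}|x_{t+1,i}-x_{t,i}|^2\le\log\frac{b_{k,i}^2}\delta\le\log k+O(1). \tag{14}$$
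This implies $\|x_k\|=O(\sqrt{k\log k})$. To obtain the sharp test, we remove the logarithm on average.

**Lemma 6.** *Let $\omega$ be a gauge with $\int_1^\infty\omega(R)R^{-2}\,dR<\infty$. Then $\omega(\|x_k\|_\infty)/\sqrt k\to0$ and $\sum_{k\ge1}k^{-3/2}\omega(\|x_k\|_\infty)<\infty$.*

*Proof.* Set
$$y_j=2^{-j/2}\max_{k\le2^j}\|x_k\|_\infty,\qquad\sigma_j=\Big(\sum_{2^{j-1}\le t<2^j}\|x_{t+1}-x_t\|^2\Big)^{1/2},\qquad\beta_j=\frac{\omega(2^{j/2})}{2^{j/2}} .$$
By (14), $\sum_{j=1}^l\sigma_j^2=O(l)$. The Cauchy–Schwarz inequality gives both $\sum_{j=1}^l\sigma_j=O(l)$ and $y_j\le(y_{j-1}+\sigma_j)/\sqrt2$. Summing the latter, we find $C$ such that $\sum_{j=1}^l(1+y_j)\le Cl$ for all $l\ge1$.

The ratio $\omega(R)/R$ is nonincreasing. So $(\beta_j)$ is nonincreasing, and it is summable by the integral condition. Summation by parts yields $\sum_{j\ge1}(1+y_j)\beta_j\le C\sum_{j\ge1}\beta_j<\infty$. For $2^{j-1}<k\le2^j$,
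$$\frac{\omega(\|x_k\|_\infty)}{\sqrt k}\le\frac{\omega\big((1+y_j)2^{j/2}\big)}{\sqrt k}\le\sqrt2\,(1+y_j)\beta_j .$$
Both claims follow, since the sum of $1/k$ over this range is at most $1$. ∎

*Proof of Theorem 3.2(i).* Fix any $p\in P$ and take $\ell=\langle p,\cdot\rangle$. Then $H_k\ge-\omega(\|x_k\|_\infty)$. By (9), (5) and $\gamma_k\le k^{-3/2}$,
$$E_{k+1}\le E_k+k^{-3/2}\omega(\|x_k\|_\infty)+e_k .$$
By Lemmas 2 and 6, the errors are summable and $(E_k)$ is bounded below. Hence $(E_k)$ converges. It follows that $\mathrm{KL}(p,w_k)$ is bounded, so
$$\liminf_kw_{k,i}>0\quad\text{whenever }p_i\ne0. \tag{15}$$

Fix such an $i$. By Theorem 3.1, $|g_{k,i}|/w_{k+1,i}\to1$, and every cluster point $q$ of $(g_k)$ lies in $P$ and satisfies $q_i\ne0$. In view of (1), $g_{k,i}/w_{k+1,i}\to\operatorname{sgn}p_i$. Summing the steps in (2) gives $x_{k,i}/(2\sqrt k)\to-\operatorname{sgn}p_i$.

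Consequently $\langle p,x_k\rangle/(2\sqrt k)\to-m$. Since $M_k\le\|g_k\|^2/\sqrt\delta$ is bounded, Theorem 3.1(iii) gives $H_k/\sqrt k\to0$. We have shown that $\mathrm{KL}(p,w_k)$ converges for every $p\in P$.

Now take for $p$ a cluster point of $(g_k)$. By Theorem 3.1(ii), $\mathrm{KL}(p,w_k)$ tends to $0$ along a subsequence, hence along the whole sequence. Thus $w_{k,i}\to|p_i|$ and $|g_{k,i}|\to|p_i|$ for all $i$. By (1), $p$ is the only cluster point of $(g_k)$. The statement about supports follows from (15), which holds for every point of $P$. ∎

*Proof of Corollary 3.3.* Let $q\in\nabla F(\mathbb R^n)$. Lemma 2 and (5) give a constant $C_q$ such that, for $k\ge1$,
$$\langle q,x_k\rangle\le F(x_k)+F^*(q)\le C_q-2m\sqrt k . \tag{16}$$

(i) By the Cauchy–Schwarz inequality and (14), $\limsup\|d_k\|_\infty\le1$. Summation by parts, (16) and $\gamma_t\sqrt t=\frac1{2t}+O(t^{-2})$ give
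$$\langle q,d_k\rangle\log k=\frac{\langle q,x_k\rangle}{\sqrt k}-\langle q,x_0\rangle+\sum_{t=1}^{k-1}\gamma_t\langle q,x_t\rangle\le-m\log k+O(1).$$
Since $\nabla F(\mathbb R^n)$ is dense in $K$, every cluster point of $(d_k)$ lies in $D$.

(ii) The first claim follows from Theorem 3.1(ii) and (2). Together with (16), it shows that all cluster points of $u_k=x_k/(2\sqrt k)$ lie in $Y$.

Suppose that $Y=\{d\}$. If $\|u_k\|\to\infty$ along a subsequence, then $u_k/\|u_k\|$ has a cluster point $v\ne0$ along this subsequence. It vanishes on the support of $p$ and satisfies $\langle q,v\rangle\le0$ on $K$. Then $d+v\in Y$, a contradiction. So $(u_k)$ is bounded and tends to $d$.

Finally, $D$ is nonempty by (i). It is contained in $Y$, because $\|d'\|_\infty\le1$ and $\langle p,d'\rangle\le-\|p\|_1$ force $d'_i=-\operatorname{sgn}p_i$ on the support of $p$. ∎

## 4. Discussion and future work

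When a minimizer exists, the scalar and coordinatewise variants of AdaGrad solve the same problem. When $m>0$, they minimize different norms over $K$. Although the metric depends on the entire trajectory, the norm being minimized depends only on how the coordinates are grouped.

Our results leave open the convergence of $x_k/\sqrt k$ when $Y$ is not a singleton, even for quadratics. They also give no rate when $\delta<L^2$. Another direction is to identify the norms selected by matrix preconditioners, for which (11) would need a noncommutative replacement.

### 4.1. On the necessity of the integral condition

We prove Theorem 3.2(ii), with $n=r=2$. The objective is a descending valley whose slight tilt changes sign infinitely often. The example is in the spirit of the nonconvergence results of Bolte and Pauwels [5], but the construction is direct. Let $\omega$ be a gauge with divergent integral.

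**Lemma 7.** *There are a nonincreasing Lipschitz function $\varepsilon\colon\mathbb R\to(0,1]$ tending to $0$ at $+\infty$, and a $1$-Lipschitz function $\theta\colon[0,1]\to\mathbb R$ with $|\theta(t)|\le t/2$, with the following properties. Set*
$$\psi(s)=\int_0^s\varepsilon,\qquad\varphi(s)=\int_0^s\theta\circ\varepsilon,\qquad I(R)=\int_1^R\frac{\varepsilon(s)}s\,ds,\qquad J(R)=\int_1^R\frac{\varphi'(s)}s\,ds .$$
*Then $\psi\le\omega/2$ on $[0,\infty)$, $I(R)\to\infty$, and*
$$\liminf_{R\to\infty}\frac{J(R)}{I(R)}<0<\limsup_{R\to\infty}\frac{J(R)}{I(R)} . \tag{17}$$

*Proof.* The gauge is unbounded, hence strictly increasing by concavity. It is also Lipschitz on $[1,\infty)$. Let $\varepsilon(s)=\kappa(\omega(s+2)-\omega(s+1))$ for $s\ge0$ and $\varepsilon(s)=\varepsilon(0)$ for $s<0$, where $\kappa\in(0,1/2]$ is small enough that $\varepsilon(0)\le1$. This function is positive, Lipschitz and nonincreasing, and it tends to $0$.

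For $s\ge0$ we have $\psi(s)=\kappa\int_1^2(\omega(s+t)-\omega(t))\,dt$. Monotonicity and subadditivity of $\omega$ give
$$\kappa(\omega(s)-\omega(2))\le\psi(s)\le\kappa\,\omega(s).$$
Integrating by parts, $I(R)=\int_1^R\psi(s)s^{-2}\,ds+O(1)\to\infty$.

We now choose a sequence $t_j\downarrow0$, starting with $t_0=1$. Given $t_j$, pick $R_j'>j+1$ with $\varepsilon(R_j')\le t_j$. Then pick $R_j>R_j'$ with $I(R_j)\ge4I(R_j')$, and finally $0<t_{j+1}<\varepsilon(R_j)/3$.

Set $\theta(0)=0$ and $\theta(t)=(-1)^jt/2$ on $[3t_{j+1},t_j]$, and interpolate affinely on $[t_{j+1},3t_{j+1}]$. All slopes have absolute value at most $1$, and $|\theta(t)|\le t/2$. On $[R_j',R_j]$ we have $\varphi'=(-1)^j\varepsilon/2$, so
$$(-1)^jJ(R_j)\ge\tfrac12\big(I(R_j)-I(R_j')\big)-\tfrac12I(R_j')\ge\tfrac14I(R_j).$$
This proves (17). ∎

*Proof of Theorem 3.2(ii).* Write points of $\mathbb R^2$ as $x=(s+u,s-u)$. Let $\rho(t)=\frac12\sqrt{1+t^2}$ and
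$$F(x)=-s-\psi(s)+\rho(u-\varphi(s)).$$

*The objective satisfies the assumptions.* For $|\lambda|\le1/2$, the function $-\psi-\lambda\varphi$ has derivative $-(\varepsilon+\lambda\,\theta\circ\varepsilon)$. This derivative is nondecreasing, because $t\mapsto t+\lambda\theta(t)$ is nondecreasing and $\varepsilon$ is nonincreasing. As $\rho$ is a supremum of affine functions with slopes in $[-1/2,1/2]$, $F$ is a supremum of convex functions.

The gradient of $F$ is
$$\nabla F(x)=\tfrac12(-\alpha+\nu,\,-\alpha-\nu),\qquad\nu=\rho'(u-\varphi(s)),\qquad\alpha=1+\varepsilon(s)+\nu\varphi'(s).$$
It is Lipschitz, since $\nu$, $\varepsilon$ and $\varphi'$ are bounded and Lipschitz. We have $\alpha\ge1$ and $|\nu|<1/2$, so both entries are at most $-1/4$ and $\|\nabla F(x)\|_1=\alpha$. For each $s$, $\nu$ takes all values in $(-1/2,1/2)$, and $\alpha\to1$ as $s\to\infty$. Hence
$$m=1,\qquad P=\big\{p^\lambda=\tfrac12(-1+\lambda,\,-1-\lambda):|\lambda|\le\tfrac12\big\}.$$
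Since $\langle p^\lambda,x\rangle=-s+\lambda u$ and $\rho(t)\ge\lambda t$,
$$F(x)-\langle p^\lambda,x\rangle\ge-\psi(s)-\lambda\varphi(s). \tag{18}$$
We have $|\varphi|\le|\psi|/2$. The right side of (18) is therefore nonnegative for $s<0$, and at least $-\frac54\psi(s)\ge-\omega(\|x\|_\infty)$ for $s\ge0$. Thus $F$ admits $\omega$.

*The gradients have no limit.* Take any AdaGrad sequence, and let $s_k,\nu_k$ be the values of $s,\nu$ at $x_k$. Both entries of $g_k$ are at most $-1/4$, so Theorem 3.1(ii) and (2) give
$$s_{k+1}-s_k\sim k^{-1/2},\qquad s_k\sim2\sqrt k .$$
Fix $k_0\ge1$ such that $s_{k+1}>s_k\ge1$ for $k\ge k_0$.

Suppose that $(g_k)$ converges. Then $\nu_k$ has a limit $\nu_\infty$. Choose $\lambda\in[-1/2,1/2]$ with $\lambda\ne\nu_\infty$, and apply Lemma 3 to $\ell=\langle p^\lambda,\cdot\rangle$. By (18), $(E_k)$ is bounded below. Summing (9) and using $\Psi_k\ge\|g_k\|_1$, we obtain a constant $C$ such that, for all $T\ge k_0$,
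$$\sum_{k=k_0}^T\Big(\frac{\varepsilon(s_k)+\nu_k\varphi'(s_k)}{k+1}-\gamma_k\big(\psi(s_k)+\lambda\varphi(s_k)\big)\Big)\le C . \tag{19}$$

The asymptotics of $s_k$ give
$$\frac1{k+1}\sim2\int_{s_k}^{s_{k+1}}\frac{ds}s,\qquad\gamma_k\sim2\int_{s_k}^{s_{k+1}}\frac{ds}{s^2}.$$
The functions $\varepsilon,\varphi',\psi,\varphi$ are Lipschitz, with $|\varphi'|\le\varepsilon$ and $|\varphi|\le\psi$ on $[1,\infty)$. So the $k$-th term of (19) equals
$$2\int_{s_k}^{s_{k+1}}\Big(\frac{\varepsilon+\nu_\infty\varphi'}s-\frac{\psi+\lambda\varphi}{s^2}\Big)ds+o(1)\int_{s_k}^{s_{k+1}}\Big(\frac\varepsilon s+\frac\psi{s^2}\Big)ds+O(k^{-3/2}).$$
Integration by parts gives $\int_1^R\psi s^{-2}\,ds=I(R)+O(1)$ and $\int_1^R\varphi s^{-2}\,ds=J(R)+O(1)$. Since $I(R)\to\infty$, (19) becomes
$$(\nu_\infty-\lambda)J(R)\le o(I(R))$$
along $R=s_{T+1}$. This extends to all $R\to\infty$, because $s_{k+1}-s_k\to0$ and $I,J$ are Lipschitz on $[1,\infty)$. Whatever the sign of $\nu_\infty-\lambda$, this contradicts (17). ∎
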